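# Learning on graphs with an Orthonormal Representation Fixed Before the Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

The consistency theorem of [1] for graph transduction uses the max-margin orthonormal representation. Its squared inverse margin is the Lovász number $\vartheta$ of the graph, but it is computed from all the labels, including those to be predicted. We ask how much margin is lost when the representation has to be fixed before the labels. We show that every graph on $n$ nodes has a single orthonormal representation whose squared inverse margin is $O(\vartheta+\sqrt{\vartheta b})$ on every labelling that cuts $b$ edges, and whose kernel has spectral norm $O(n/\vartheta)$. Neither order can be improved. We then answer the question for each individual graph. The best guarantee over labellings that cut at most $b$ edges lies between $\Phi$ and $O(\Phi\log^2 n)$, where $\Phi$ is the largest sum of the Lovász numbers of the parts of a partition with at most $b$ crossing edges. One representation attains the upper bound for all $b$, and the factor $\log^2 n$ is necessary. As a consequence, an SVM with $m$ random labels has expected error $O(\vartheta/m+\sqrt{\vartheta b}/n)$, which is minimax optimal.

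## 1 Introduction

Let $G=(V,E)$ be a simple graph on $V=[n]$, $n\ge2$, with unknown labels $\mathbf y\in\{\pm1\}^n$. In graph transduction a learner sees $G$ and the labels of a uniformly random set $S$ of $m<n$ nodes, and returns $\hat{\mathbf y}\in\mathbb R^n$. Its error $er_{\bar S}[\hat{\mathbf y}]$ is the fraction of nodes $j\notin S$ with $y_j\hat y_j\le0$. We consider learners that embed $G$ on the unit sphere and train a support vector machine (SVM).

**Notation** We write $\mathbf 1$ for the all-ones vector, $\mathbf 1_C$ for the indicator of $C\subseteq V$, $\lambda_1$ for the largest eigenvalue, and $\mathbf Y=\mathrm{Diag}(\mathbf y)$. The adjacency matrix is $\mathbf A$, and the Laplacian $\mathbf L$ is given by $\mathbf f^\top\mathbf L\mathbf f=\sum_{ij\in E}(f_i-f_j)^2$. Let $cut(\mathbf y)=\frac14\mathbf y^\top\mathbf L\mathbf y$ be the number of edges with differently labelled ends. Let $\partial C$ be the set of edges leaving $C$, and $cross(\mathcal P)$ the number of edges between different parts of a partition $\mathcal P$. The hard-margin SVM with kernel $\mathbf K\succeq0$ has value
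$$\omega(\mathbf K,\mathbf y)=\sup_{\mathbf z\ge0}\ \mathbf 1^\top\mathbf z-\tfrac12\mathbf z^\top\mathbf Y\mathbf K\mathbf Y\mathbf z ,$$
and $2\omega(\mathbf K,\mathbf y)$ is its squared inverse margin.

**Motivation** Ando and Zhang [4] argued for embedding graphs on the unit sphere. Shivanna and Bhattacharyya [1] proposed the orthonormal representations of Lovász [2], whose kernels form the set
$$\mathcal K(G)=\{\mathbf K\succeq0: K_{ii}=1,\ K_{ij}=0\text{ for distinct non-adjacent }i,j\}.$$
Extending [3], they showed that for every labelling
$$\min_{\mathbf K\in\mathcal K(G)}2\omega(\mathbf K,\mathbf y)=\vartheta(G),\tag{1}$$
and they based their consistency theorem on the minimizer $\mathbf K_{mm}$. However, $\mathbf K_{mm}=\mathbf Y\mathbf K\mathbf Y$ for a minimizer $\mathbf K$ of $\omega(\cdot,\mathbf 1)$, so the unknown labels are built into the kernel. Recognizing this, [1] suggested the **LS** kernel $\mathbf I+\mathbf A/\rho$, $\rho\ge|\lambda_{\min}(\mathbf A)|$. They showed that it comes within a constant factor of (1) on two random graphs joined by $O(\sqrt n)$ edges. Later work selects the kernel from the observed labels with a spectral norm penalty [5], or uses a Lovász kernel inside a neural network [6]. As far as we know, no bound has been available that compares the margin of a fixed orthonormal representation with (1) on general graphs.

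For other learners, guarantees in terms of the cut are well established. Online mistake bounds combine it with resistance covering numbers [7], the independence number [8] or routing congestion [9]. These results do not produce a kernel in $\mathcal K(G)$. This leads to our question: *what replaces (1) when one representation must serve all labellings that cut at most $b$ edges?*

**Contributions** We give two answers. In terms of $\vartheta$ and $b$ alone, the answer is $\vartheta+\sqrt{\vartheta b}$, up to a constant and capped at $n$ (Section 4). In particular, on every graph one kernel is within a constant factor of $\mathbf K_{mm}$ on all labellings with cut $O(\vartheta)$. The **LS** kernel does not achieve this bound, and a minimizer of $\omega(\cdot,\mathbf 1)$ need not either. For an individual graph, the answer is given by a combinatorial quantity, the *fragmentation number*, up to a factor whose worst-case order is exactly $\log^2n$ (Section 5). From these results we obtain a consistent algorithm that does not use the unknown labels, together with a matching lower bound (Section 6). Proofs marked (Suppl.) follow the references.

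## 2 Preliminaries

**Orthonormal Representation:** Let $Lab(G)$ consist of the matrices $\mathbf U=[\mathbf u_1,\dots,\mathbf u_n]$ with unit columns that are orthogonal on distinct non-adjacent nodes. Their Gram matrices form $\mathcal K(G)$. For $\mathbf K=\mathbf U^\top\mathbf U$, SVM duality gives
$$2\omega(\mathbf K,\mathbf y)=\min\{\|\mathbf h\|^2:y_i\langle\mathbf h,\mathbf u_i\rangle\ge1\ \forall i\}=\sup_{\mathbf z\ge0,\ \mathbf z\ne0}\frac{(\mathbf 1^\top\mathbf z)^2}{\|\sum_iz_iy_i\mathbf u_i\|^2}.\tag{2}$$

**Kernel Norm:** For $\mathbf M=\mathbf V^\top\mathbf V$, put
$$\|\mathbf f\|_{\mathbf M}^2=\sup_{\mathbf z\in\mathbb R^n}\big(2\mathbf z^\top\mathbf f-\mathbf z^\top\mathbf M\mathbf z\big)=\min\{\|\mathbf h\|^2:\mathbf V^\top\mathbf h=\mathbf f\}.$$
This equals $\mathbf f^\top\mathbf M^{-1}\mathbf f$ when $\mathbf M$ is invertible. It is convex and non-increasing in $\mathbf M$, and
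$$2\omega(\mathbf K,\mathbf y)\le\|\mathbf y\|_{\mathbf K}^2,\qquad\|\mathbf f\|^2_{\theta\mathbf M}=\theta^{-1}\|\mathbf f\|^2_{\mathbf M},\qquad\|\mathbf f+\mathbf f'\|^2_{\mathbf M+\mathbf M'}\le\|\mathbf f\|^2_{\mathbf M}+\|\mathbf f'\|^2_{\mathbf M'}.\tag{3}$$

**Lovász Number:** Write $\vartheta=\vartheta(G)$, and $\vartheta(C)$ for the Lovász number of the subgraph induced by $C$. It is monotone in $C$ and lies between the independence number and the clique cover number of that subgraph. There is an optimal representation in which all vectors make the same angle with the handle [2]. Its kernel $\mathbf K_C\in\mathcal K(G[C])$, which we pad with zeros to size $n\times n$, satisfies
$$\|\mathbf 1_C\|^2_{\mathbf K_C}\le\vartheta(C).\tag{4}$$

**Theta Body:** Let $TH(G)=\{\mathbf a\ge0:\sum_ia_i\mathbf u_i\mathbf u_i^\top\preceq\mathbf I\ \ \forall\,\mathbf U\in Lab(G)\}$. This is a compact, convex, down-closed subset of $[0,1]^n$ containing $\mathbf 1/n$. We use the following duality [10, Section 9.3]: for every $\mathbf w\ge0$ there are $\mathbf U\in Lab(G)$ and a vector $\mathbf c$ with
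$$\|\mathbf c\|^2=\max_{\mathbf a\in TH(G)}\mathbf w^\top\mathbf a,\qquad\langle\mathbf c,\mathbf u_i\rangle\ge\sqrt{w_i}\quad\forall i.\tag{5}$$
For $\mathbf w=\mathbf 1$ the maximum is $\vartheta$.

## 3 Label-free Orthonormal Representations

We call a representation *label-free* if it is chosen from the graph without seeing any label. This section defines the best guarantee such a representation can offer, and identifies an obstruction.

**Definition 1.** For an integer $b\ge0$, the *label-free value* and the *fragmentation number* of $G$ are
$$W(G,b)=\inf_{\mathbf K\in\mathcal K(G)}\ \max_{cut(\mathbf y)\le b}2\omega(\mathbf K,\mathbf y),\qquad\Phi(G,b)=\max_{cross(\mathcal P)\le b}\ \sum_{C\in\mathcal P}\vartheta(C),$$
where $\mathcal P$ ranges over partitions of $V$.

By (1), exchanging the infimum and the maximum in $W$ gives $\vartheta$. Thus $W/\vartheta$ is the price of choosing the representation first.

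**Theorem 3.1.** For every $G$ and $b$, $\ W(G,b)\ge\Phi(G,b)\ge\vartheta$.

*Proof.* Fix $\mathbf K\in\mathcal K(G)$ and $\mathcal P$ with $cross(\mathcal P)\le b$. Give the parts independent uniform signs. The resulting labelling has cut at most $b$. In the expectation of $\mathbf z^\top\mathbf Y\mathbf K\mathbf Y\mathbf z$, all terms between different parts vanish. Hence $\mathbb E\,\omega(\mathbf K,\mathbf y)\ge\sum_C\omega(\mathbf K[C],\mathbf 1)$, where $\mathbf K[C]\in\mathcal K(G[C])$ is the principal submatrix. Now apply (1) to each part. The trivial partition gives $\Phi\ge\vartheta$. $\square$

## 4 Margin Bound in terms of the $\vartheta$ Function

In this section we construct a label-free representation whose margin is controlled by $\vartheta$ and the cut, with no dependence on $n$.

**Theorem 4.1.** For every graph $G$ and $\varepsilon\in(0,1]$ there is $\mathbf K_\varepsilon\in\mathcal K(G)$ such that $\lambda_1(\mathbf K_\varepsilon)\le1+5n/(\varepsilon\vartheta)$ and, for all $\mathbf y\in\{\pm1\}^n$,
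$$2\omega(\mathbf K_\varepsilon,\mathbf y)\le\|\mathbf y\|^2_{\mathbf K_\varepsilon}\le(1+\varepsilon)\vartheta+\frac{104}{\varepsilon}\sqrt{\vartheta\cdot cut(\mathbf y)}.$$

The kernel is a mixture with one component for each scale $d\approx\sqrt{cut(\mathbf y)/\vartheta}$. Each component comes from maximizing a potential over $TH(G)$. The potential is logarithmic near zero, as in the entropy splitting of [11], and this controls the spectral norm. It is constant beyond $1/d$, and this limits the effect of any one cut edge.

**Lemma 4.2.** Let $\lambda>0$ and $0\le d\le\lambda$. There are

- a matrix $0\preceq\mathbf M\preceq\lambda\mathbf I$, with diagonal at most $1$, that vanishes on distinct non-adjacent nodes, and
- a vector $\boldsymbol\mu\ge0$ with $\mathbf 1^\top\boldsymbol\mu\le\vartheta+n/\lambda$,

such that for every $\mathbf f\in\mathbb R^n$ some $\mathbf g$ satisfies $\|\mathbf g\|^2_{\mathbf M}\le\sum_i\mu_if_i^2$ and
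$$\|\mathbf f-\mathbf g\|^2\le\begin{cases}2(1+1/\lambda)\,\mathbf f^\top\mathbf L\mathbf f,&d=0,\\[2pt]2d\sum_i\mu_if_i^2+\frac4d\,\mathbf f^\top\mathbf L\mathbf f,&d>0.\end{cases}$$

*Proof.* *Step 1: the potential.* For $t>0$ let
$$\varphi(t)=(1-dt)_+^2\Big(1+\frac1{\lambda t}\Big),\qquad F(t)=\int_1^t\varphi .$$
Since $F(t)\to-\infty$ as $t\to0$, the sum $\sum_iF(a_i)$ attains its maximum over $TH(G)$ at a strictly positive $\mathbf a$. If $d>0$, replacing $a_i$ by $\min(a_i,1/d)$ preserves feasibility and the value. So we may assume $da_i\le1$. Put
$$s_i=1-da_i,\qquad\mu_i=a_i+1/\lambda,\qquad w_i=\varphi(a_i)=s_i^2\mu_i/a_i .$$
Then $\mathbf 1^\top\boldsymbol\mu\le\vartheta+n/\lambda$.

*Step 2: the representation.* By first-order optimality, $\mathbf a$ maximizes the linear function $\mathbf x\mapsto\mathbf w^\top\mathbf x$ over $TH(G)$. Take $\mathbf U$ and $\mathbf c$ from (5), and let $\mathbf B=\sum_ia_i\mathbf u_i\mathbf u_i^\top\preceq\mathbf I$. Then
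$$\|\mathbf c\|^2=\sum_ia_iw_i\le\mathbf c^\top\mathbf B\mathbf c\le\|\mathbf c\|^2 .$$
Equality holds throughout, so $\langle\mathbf c,\mathbf u_i\rangle=\sqrt{w_i}$ for all $i$ and $\mathbf B\mathbf c=\mathbf c$. Let $\mathbf M$ be the Gram matrix of the vectors $\mathbf v_i=\sqrt{a_i/\mu_i}\,\mathbf u_i$. We have $\|\mathbf v_i\|\le1$, $\langle\mathbf c,\mathbf v_i\rangle=s_i$ and $\sum_i\mu_i\mathbf v_i\mathbf v_i^\top=\mathbf B$. The relations $\mathbf B\preceq\mathbf I$, $\mathbf v_i^\top\mathbf B\mathbf c=s_i$ and $\mathbf v_i^\top\mathbf B\mathbf v_i\le1$ now give, in turn,
$$\mathbf M\preceq\mathrm{Diag}(\boldsymbol\mu)^{-1}\preceq\lambda\mathbf I,\qquad\sum_jM_{ij}\mu_js_j=s_i,\qquad\sum_j\mu_jM_{ij}^2\le1.\tag{6}$$

*Step 3: the approximation.* Let $\mathbf h=\sum_j\mu_js_jf_j\mathbf v_j$ and $g_i=\langle\mathbf h,\mathbf v_i\rangle$. The first part of (6) gives $\|\mathbf g\|_{\mathbf M}^2\le\|\mathbf h\|^2\le\sum_j\mu_jf_j^2$. The second gives
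$$f_i-g_i=da_if_i+e_i,\qquad e_i=\sum_{j:\,ij\in E}M_{ij}\mu_js_j(f_i-f_j).$$
By Cauchy–Schwarz and the third part, $e_i^2\le\sum_{j:\,ij\in E}\mu_js_j^2(f_i-f_j)^2$. Therefore
$$\|\mathbf e\|^2\le2\max_j(\mu_js_j^2)\;\mathbf f^\top\mathbf L\mathbf f .$$
For $d=0$ we use $\mu_j\le1+1/\lambda$. For $d>0$, since $d\le\lambda$,
$$\mu_js_j^2\le(1+da_j)(1-da_j)^2/d\le1/d .$$
Also $d^2a_i^2\le d\mu_i$. The claim follows from $(f_i-g_i)^2\le2d^2a_i^2f_i^2+2e_i^2$. $\square$

*Proof of Theorem 4.1.* Let $\eta=\varepsilon/5$ and $\lambda=n/(\eta\vartheta)\ge5$. Let $\mathcal D$ be the set of powers of two in $[1,\lambda]$. For $d\in\{0\}\cup\mathcal D$, take $\mathbf M_d$ and $\boldsymbol\mu_d$ from Lemma 4.2, so that $\mathbf 1^\top\boldsymbol\mu_d\le(1+\eta)\vartheta$. Define
$$\mathbf K_\varepsilon=(1-2\eta)\mathbf M_0+\sum_{d\in\mathcal D}\frac{\eta}{2d}\mathbf M_d+\boldsymbol\Delta,$$
where the diagonal matrix $\boldsymbol\Delta$ brings every diagonal entry up to $1$. The coefficients sum to at most $1-\eta$, so $\eta\mathbf I\preceq\boldsymbol\Delta\preceq\mathbf I$. Thus $\mathbf K_\varepsilon\in\mathcal K(G)$ and $\eta\mathbf I\preceq\mathbf K_\varepsilon\preceq(\lambda+1)\mathbf I$.

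If $\mathbf M_d$ has coefficient $\theta$, then (3) gives $\|\mathbf f\|^2_{\mathbf K_\varepsilon}\le\|\mathbf g\|^2_{\mathbf M_d}/\theta+\|\mathbf f-\mathbf g\|^2/\eta$. Hence
$$\mathbf K_\varepsilon^{-1}\preceq\frac{\mathrm{Diag}(\boldsymbol\mu_0)}{1-2\eta}+\frac{12}{\varepsilon}\mathbf L,\qquad\mathbf K_\varepsilon^{-1}\preceq\frac{20}{\varepsilon}\Big(d\,\mathrm{Diag}(\boldsymbol\mu_d)+\frac{\mathbf L}{d}\Big)\quad(d\in\mathcal D).\tag{7}$$

Let $b=cut(\mathbf y)$. Since $(1+\eta)/(1-2\eta)\le1+\varepsilon$, the first inequality gives $\|\mathbf y\|^2_{\mathbf K_\varepsilon}\le(1+\varepsilon)\vartheta+48b/\varepsilon$. This suffices when $b\le\vartheta$.

When $b>\vartheta$, let $d=t\sqrt{b/\vartheta}$ be the power of two with $1\le t<2$. If $d\le\lambda$, the second inequality gives
$$\|\mathbf y\|^2_{\mathbf K_\varepsilon}\le\frac{20}{\varepsilon}\Big(\frac{6t}5+\frac4t\Big)\sqrt{\vartheta b}\le\frac{104}{\varepsilon}\sqrt{\vartheta b}.$$
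If $d>\lambda$, then $\|\mathbf y\|^2_{\mathbf K_\varepsilon}\le n/\eta=\lambda\vartheta<2\sqrt{\vartheta b}$. $\square$

By Schur complements, (7) consists of linear matrix inequalities in $\mathbf K_\varepsilon$ and the $\boldsymbol\mu_d$. Once $\vartheta$ is known, a suitable kernel is therefore found by one semidefinite program of polynomial size.

**Corollary 4.3.** On every graph, the kernel $\mathbf K_1$ satisfies $\omega(\mathbf K_1,\mathbf y)\le(2+104\sqrt\gamma)\,\omega(\mathbf K_{mm},\mathbf y)$ for all $\mathbf y$ with $cut(\mathbf y)\le\gamma\vartheta$.

The random graph mixture of [1] has cut $O(\sqrt n)=O(\vartheta)$. The corollary shows that this one property suffices for a label-free constant factor approximation. We next show that Theorem 4.1 is tight.

**Theorem 4.4.** (Suppl.)

**a)** For all integers $2\le k\le n$ and $b\ge0$, some graph on $n$ nodes has $\vartheta=k$ and $W(G,b)\ge\max\{k,\frac14\min(n,\sqrt{kb})\}$.

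**b)** Let $G$ be a disjoint union of cliques of equal even size. If $\mathbf K\in\mathcal K(G)$ has $2\omega(\mathbf K,\mathbf 1)\le(1+\varepsilon)\vartheta$, then some $\mathbf y$ that bisects every clique has $2\omega(\mathbf K,\mathbf y)\ge\varepsilon^{-1}\sqrt{\vartheta\cdot cut(\mathbf y)}$.

**c)** Every $\mathbf K\in\mathcal K(G)$ satisfies $\lambda_1(\mathbf K)\ge n/(2\omega(\mathbf K,\mathbf 1))$.

The cap at $n$ in a) is needed because $2\omega(\mathbf I,\mathbf y)=n$. The label-free kernels in current use can miss the bound by polynomial factors.

**Proposition 4.5.** There are arbitrarily large graphs with $\vartheta=2$ on which the **LS** kernel has $2\omega\ge n/4$ for every labelling. There are also labelled graphs with $\vartheta\to\infty$, and minimizers $\mathbf K$ of $\omega(\cdot,\mathbf 1)$, on which every convex combination of $\mathbf K$ and $\mathbf I$ has $2\omega=\Omega(\sqrt\vartheta)\cdot\big(\vartheta+\sqrt{\vartheta\cdot cut(\mathbf y)}\big)$. (Suppl.)

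**Discussion** The Rademacher complexity in [1] is governed by $\lambda_1(\mathbf K)$. The proof of [1, Theorem 6.1] bounds $\lambda_1(\mathbf K_{mm})$ by $n/\vartheta$ using $\vartheta(G)\vartheta(\bar G)=n$, where $\bar G$ is the complement. This identity holds for vertex-transitive graphs [2], but not in general. For a clique on $n/2$ nodes together with $n/2$ isolated nodes, $\lambda_1(\mathbf K_{mm})=n/2$ while $n/\vartheta<2$. Theorem 4.1 supplies what that step needs: on every graph, $\mathbf Y\mathbf K_1\mathbf Y$ has $2\omega(\cdot,\mathbf y)\le2\vartheta$ and $\lambda_1\le6n/\vartheta$.

## 5 A Near-optimal Representation for Each Graph

Theorem 4.1 is tight over the class of all graphs, but a particular graph may allow a much larger margin. We now show that the obstruction in Theorem 3.1 is the only one, up to a factor $\log^2n$.

**Theorem 5.1.** There is an absolute constant $c_0$ such that every graph has a kernel $\mathbf K_H\in\mathcal K(G)$ with
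$$2\omega(\mathbf K_H,\mathbf y)\le\|\mathbf y\|^2_{\mathbf K_H}\le c_0\log^2n\cdot\Phi(G,cut(\mathbf y))\qquad\forall\,\mathbf y\in\{\pm1\}^n.$$
Consequently $\Phi(G,b)\le W(G,b)\le c_0\log^2n\cdot\Phi(G,b)$ for all $b$. The construction takes polynomial time, given polynomially many of the kernels (4).

Let $D=\lceil2\log_2n\rceil+2$. A *hierarchy* $T$ is a sequence $\mathcal P_0,\dots,\mathcal P_D$ of successively finer partitions of $V$, starting with the connected components and ending with singletons. A set that occurs at several levels is counted once at each. Let $r(C)=\min C$. Each part $C$ at a level $l\ge1$ has a parent $C'\in\mathcal P_{l-1}$, and comes with a path $\pi_C$ in $G$ from $r(C)$ to $r(C')$. Define
$$load_T(e)=\sum_{C:\ e\in\pi_C}|\partial C| .$$
The next lemma is Räcke's theorem [12]. We include its short derivation because we need the bound on the depth.

**Lemma 5.2.** One can find, in polynomial time, a list of hierarchies such that the average of $load_T(e)$ over the list is at most $c_1\log n$ for every edge $e$. Here $c_1$ is an absolute constant. (Suppl.)

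We also need to know how $\Phi$ controls sets whose boundary exceeds the budget.

**Lemma 5.3.** Let $b\ge1$, and let $C_1,\dots,C_p$ be disjoint sets with $\sum_j|\partial C_j|=B$. Then $\sum_j\vartheta(C_j)\le(1+2B/b)\,\Phi(G,b)$.

*Proof.* Start with each set in its own group. While two groups both have total boundary at most $b/2$, merge them. At the end there are at most $1+2B/b$ groups. A group with one set contributes at most $\vartheta\le\Phi(G,b)$. Any other group has total boundary at most $b$. Its sets, together with the rest of $V$, form a partition with at most $b$ crossing edges, so it too contributes at most $\Phi(G,b)$. $\square$

*Proof of Theorem 5.1.* For a hierarchy $T$, let
$$\mathbf K_T=\frac1{D+1}\sum_{l=0}^D\sum_{C\in\mathcal P_l}\mathbf K_C\ \in\mathcal K(G).$$
Let $\mathbf K_H$ be the average of $\mathbf K_T$ over the list of Lemma 5.2.

Fix $\mathbf y$, and write $b=cut(\mathbf y)$ and $\Phi=\Phi(G,b)$. Telescoping down the hierarchy gives
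$$\mathbf y=\sum_{C\in\mathcal P_0}y_{r(C)}\mathbf 1_C+\sum_{l=1}^D\sum_{C\in\mathcal P_l}\big(y_{r(C)}-y_{r(C')}\big)\mathbf 1_C .$$
Let $\mathcal C_l=\{C\in\mathcal P_l:y_{r(C)}\ne y_{r(C')}\}$. Since $cross(\mathcal P_0)=0$, (3) and (4) give
$$\|\mathbf y\|^2_{\mathbf K_T}\le(D+1)\Big(\Phi+4\sum_{l=1}^D\sum_{C\in\mathcal C_l}\vartheta(C)\Big).\tag{8}$$

For $C\in\mathcal C_l$, the path $\pi_C$ contains a cut edge. If $b=0$, every $\mathcal C_l$ is therefore empty, and (8) is at most $(D+1)\Phi$. If $b\ge1$, the same observation gives
$$\sum_{l=1}^D\sum_{C\in\mathcal C_l}|\partial C|\le\sum_{e\text{ cut by }\mathbf y}load_T(e).$$
The average of the right side over the list is at most $c_1b\log n$. Apply Lemma 5.3 to each $\mathcal C_l$ in (8), and use convexity in the kernel. In both cases,
$$\|\mathbf y\|^2_{\mathbf K_H}\le(D+1)(1+4D+8c_1\log n)\,\Phi .\qquad\square$$

Neither logarithm can be removed, even if the representation is tuned to a single budget.

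**Theorem 5.4.** For every $n=R^3$ with integer $R\ge2$, there are a graph $G$ on $n$ nodes and a budget $b$ with
$$W(G,b)\ge\frac{\ln^2n}{153\pi^2}\,\Phi(G,b).$$

The proof uses the Hilbert matrix, which Srinivasan and Yehudayoff [14], following Kwapień and Pełczyński, used to bound the discrepancy of the greater-than matrix.

*Proof.* Let $N=R^2$, $V=[R]\times[N]$ and $b=2N^2$. Join distinct nodes $(r,v)$ and $(r',v')$ if $|r-r'|=1$ or $v=v'$. Each layer $\{r\}\times[N]$ is an independent set. The $N$ columns are cliques, so $\vartheta(C)\le\min(N,|C|)$ for every $C$.

*Upper bound on $\Phi$.* Let $|C|\le n/2$. If $C$ contains at most half of every layer, then $|\partial C|\ge N|C|/2$. Otherwise there are two consecutive layers such that $C$ contains more than half of one and at most half of the other, and then $|\partial C|\ge N^2/4$. In both cases $\vartheta(C)\le4|\partial C|/N$. A partition has at most one part larger than $n/2$, so
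$$\Phi(G,b)\le N+8b/N=17N .$$

*Lower bound on $W$.* Fix $\mathbf U\in Lab(G)$ and let $\mathbf x_r=\sum_v\mathbf u_{(r,v)}$. Layers are independent, so $\|\mathbf x_r\|^2=N$. Let $H_{tr}=1/(r-t-\frac12)$ for $t,r\in[R]$. The numbers $1/(k-\frac12)$, $k\in\mathbb Z$, are the Fourier coefficients of $i\pi e^{i\theta/2}$ on $(0,2\pi)$. Hence $\mathbf H$ has operator norm at most $\pi$, and some $t$ satisfies
$$\Big\|\sum_rH_{tr}\mathbf x_r\Big\|^2\le\pi^2N .$$
For this $t$, put $y_{(r,v)}=\operatorname{sgn}H_{tr}$ and $z_{(r,v)}=|H_{tr}|$. Then $cut(\mathbf y)\le N^2+NR^2/4\le b$, and
$$\mathbf 1^\top\mathbf z\ge N\sum_{j=1}^{\lceil R/2\rceil}\frac1{j-1/2}\ge N\ln R .$$
By (2), $2\omega(\mathbf U^\top\mathbf U,\mathbf y)\ge N\ln^2R/\pi^2=N\ln^2n/(9\pi^2)$. $\square$

## 6 Consistency of Label-free Representations

We now combine the two kernels and bound the error of the resulting SVM.

---

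**Algorithm 1**

**Input:** $G$ and $\mathbf y_S$.

Factor $\frac12(\mathbf K_1+\mathbf K_H)=\mathbf U^\top\mathbf U$.

Compute $\mathbf h_S=\operatorname{argmin}_{\mathbf h}\ \frac12\|\mathbf h\|^2+\sum_{i\in S}(1-y_i\langle\mathbf h,\mathbf u_i\rangle)_+$.

**Return:** $\hat{\mathbf y}=\mathbf U^\top\mathbf h_S$.

---

When few labels are observed, it pays to accept some hinge loss in return for a smaller norm.

**Lemma 6.1.** Let $\mathbf K=\mathbf U^\top\mathbf U\in\mathcal K(G)$ have $2\omega(\mathbf K,\mathbf 1)\le k$. For every $\mathbf y$ there is $\mathbf g$ with $\|\mathbf g\|^2\le k$ and $\sum_{i\in V}(1-y_i\langle\mathbf g,\mathbf u_i\rangle)_+\le2\sqrt{k\cdot cut(\mathbf y)}$. (Suppl.)

**Theorem 6.2.** For every graph, every labelling with $b=cut(\mathbf y)$, and every $m<n$, Algorithm 1 satisfies
$$\mathbb E_S\,er_{\bar S}[\hat{\mathbf y}]\le\min\left\{\frac{4\vartheta}{m+1}+\frac{8\sqrt{\vartheta b}}{n},\ \ \frac{2c_0\log^2n\cdot\Phi(G,b)}{m+1}\right\}.$$

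*Proof.* We use the leave-one-out argument of [16]. Let $\ell_i(\mathbf g)=(1-y_i\langle\mathbf g,\mathbf u_i\rangle)_+$. For a set $S'$ of $m+1$ nodes, the optimality conditions give $\mathbf h_{S'}=\sum_{i\in S'}z_iy_i\mathbf u_i$ with $z_i\in[0,1]$. Here $z_i=1$ if $y_i\langle\mathbf h_{S'},\mathbf u_i\rangle<1$, and $z_i=0$ if $y_i\langle\mathbf h_{S'},\mathbf u_i\rangle>1$.

The objective for $S'\setminus\{i\}$ is $1$-strongly convex and has the subgradient $z_iy_i\mathbf u_i$ at $\mathbf h_{S'}$. Its minimizer is thus within distance $z_i$ of $\mathbf h_{S'}$, and classifies $i$ correctly whenever $z_i<1$. For any $\mathbf g$, the number of leave-one-out errors is therefore at most
$$\sum_{i\in S'}z_i=\|\mathbf h_{S'}\|^2+\sum_{i\in S'}\ell_i(\mathbf h_{S'})\le\|\mathbf g\|^2+2\sum_{i\in S'}\ell_i(\mathbf g).$$
Averaging over $S'$ gives
$$\mathbb E_S\,er_{\bar S}[\hat{\mathbf y}]\le\frac{\|\mathbf g\|^2}{m+1}+\frac2n\sum_{i\in V}\ell_i(\mathbf g).$$
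By Theorem 4.1 and (3), Lemma 6.1 applies with $k=4\vartheta$, which gives the first bound. For the second, let $\mathbf g$ be the minimizer in (2) and use Theorem 5.1. $\square$

**Corollary 6.3** (Labelled Sample Complexity). Consider labelled graphs with $\vartheta\cdot cut(\mathbf y)=o(n^2)$. If $m/\vartheta\to\infty$, the error of Algorithm 1 tends to zero in probability.

This follows by Markov's inequality. Under the cut condition, any labelled fraction of larger order than $\vartheta/n$ suffices. In comparison, [1, Corollary 6.2] asks for a fraction $(\vartheta/n)^{1/3-\varepsilon}$ and uses $\mathbf K_{mm}$. On the random graph mixture of [1], the admissible cut grows from $O(\sqrt n)$ to $o(n^{3/2})$. Neither condition of the corollary can be relaxed in general, whatever the learner.

**Theorem 6.4.** Let $2\le k\le m\le n/2$ and $b\ge0$. There is a graph on $n$ nodes with $\vartheta=k$ on which every learner has, for some labelling with cut at most $b$, expected error at least $\frac1{64}\big(k/m+\min\{1,\sqrt{kb}/n\}\big)$. (Suppl.)

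## 7 Conclusion

Fixing an orthonormal representation before the labels replaces $\vartheta$ by $\vartheta+\sqrt{\vartheta b}$ in the worst case. On a given graph it replaces $\vartheta$ by the fragmentation number, up to a factor of order $\log^2n$ that cannot be removed. The resulting SVM is minimax optimal in terms of $\vartheta$, the cut and the number of labels. The guarantee for individual graphs concerns margins within $\mathcal K(G)$. It does not rule out a better learner of another kind on a particular graph, such as one that adapts its kernel to the observed labels.

# Supplementary Material

## 1 Preliminaries

**Hierarchical decomposition [13].** Let $\rho$ be a metric on $V$ whose non-zero distances lie in $[n^{-2},2]$. The derandomized construction of [13] finds, in polynomial time, successively finer partitions $\{V\}=\mathcal P_0,\dots,\mathcal P_D$ such that the parts of $\mathcal P_l$ have diameter at most $2^{1-l}$ and
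$$\sum_{l=1}^D2^{-l}cross(\mathcal P_l)\le c_2\log n\sum_{ij\in E}\rho(i,j).\tag{9}$$
Here $c_2$ is an absolute constant. By the choice of $D$, the parts of $\mathcal P_D$ are singletons.

**A family of graphs.** For integers $2\le k\le n$ and $1\le s\le n/k$, let $G_s$ be the disjoint union of $k-1$ *small* cliques of size $s$ and one clique on the remaining nodes. Then $\vartheta(G_s)=k$. Put
$$s_b=\max\big\{1,\ \lfloor\min(n/k,\sqrt{b/k})\rfloor\big\}.$$
The small cliques of $G_{s_b}$ contain at most $b$ edges in total, and they cover
$$(k-1)s_b\ge\tfrac14\min(n,\sqrt{kb})\tag{10}$$
nodes.

## 2 Proof of results in paper

### Section 4

**Proof of Theorem 4.4.** a) Split the small cliques of $G_{s_b}$ into singletons, and apply Theorem 3.1 and (10).

b) Let there be $k=\vartheta$ cliques of size $s$. Taking $\mathbf z=\mathbf 1$ in (2) gives $\mathbf 1^\top\mathbf K\mathbf 1\ge ns/(1+\varepsilon)$. Bisect each clique uniformly at random. Then $\mathbb E\,y_iy_j=-1/(s-1)$ on every edge, so
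$$\mathbb E\,\mathbf y^\top\mathbf K\mathbf y=n-\frac{\mathbf 1^\top\mathbf K\mathbf 1-n}{s-1}=\frac{ns-\mathbf 1^\top\mathbf K\mathbf 1}{s-1}\le2\varepsilon n .$$
By (2) with $\mathbf z=\mathbf 1$, some outcome has $2\omega(\mathbf K,\mathbf y)\ge n/(2\varepsilon)$. Its cut is $ks^2/4$, so $\sqrt{\vartheta\cdot cut(\mathbf y)}=n/2$.

c) Take $\mathbf z=\mathbf y=\mathbf 1$ in (2). $\square$

**Proof of Proposition 4.5.** Replace each node of the $4$-cycle by a clique of size $n/4$, and join consecutive cliques completely. The independence and clique cover numbers are both $2$, so $\vartheta=2$. The adjacency matrix has largest eigenvalue $3n/4-1$. Alternating signs on the cliques give the eigenvalue $-n/4-1$. The **LS** kernel therefore has $\lambda_1\le4$, and (2) with $\mathbf z=\mathbf 1$ proves the first statement.

For the second, let $q\ge25$ and take an orthonormal basis $\{\mathbf e_j,\mathbf e'_j,\mathbf e''_j\}_{j\in[q]}$. Put $\bar{\mathbf e}=q^{-1/2}\sum_j\mathbf e_j$, and define $\bar{\mathbf e}'$ and $\bar{\mathbf e}''$ likewise. Let
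$$\mathbf p=(4\bar{\mathbf e}''-3\bar{\mathbf e})/5,\qquad\mathbf p'=(4\bar{\mathbf e}''-3\bar{\mathbf e}')/5 .$$
The positive nodes are $q$ copies of each $\mathbf e_j$, $q$ copies of $\mathbf p$, and one copy of each $\mathbf e''_j$. The negative nodes are $q$ copies of each $\mathbf e'_j$ and $q$ copies of $\mathbf p'$. Join two nodes if their vectors are not orthogonal, and let $\mathbf K$ be the Gram matrix.

The basis gives an independent set of size $3q$. The sum of the basis vectors has inner product at least $1$ with every node, because $\sqrt q/5\ge1$. Hence $2\omega(\mathbf K,\mathbf 1)=\vartheta=3q$. The cut edges join copies of $\mathbf p'$ to copies of $\mathbf p$ and to the $\mathbf e''_j$. So $cut(\mathbf y)=2q^2$, and $\vartheta+\sqrt{\vartheta\cdot cut(\mathbf y)}=O(q^{3/2})$.

Let $\mathbf z$ equal $1$ on the copies of $\mathbf e_j$ and $\mathbf e'_j$, $5\sqrt q/3$ on the copies of $\mathbf p$ and $\mathbf p'$, and $0$ elsewhere. Then $\sum_iz_iy_i\mathbf u_i=0$, $\mathbf 1^\top\mathbf z\ge2q^2$ and $\|\mathbf z\|^2\le8q^2$. By (2), every convex combination of $\mathbf K$ and $\mathbf I$ has $2\omega(\cdot,\mathbf y)\ge q^2/2$. $\square$

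### Section 5

**Proof of Lemma 5.2.** We follow [12]. Assume $E\ne\emptyset$, and let $p$ be a probability distribution on $E$. Let $dist_p$ be the shortest path distance for the edge lengths $p_e$; it is at most $1$ within each component. For $i\ne j$ put
$$\rho(i,j)=\min\{dist_p(i,j),1\}+n^{-2}.$$
This is a metric with $\sum_{ij\in E}\rho(i,j)\le2$.

Take partitions satisfying (9), and intersect their parts with the connected components. This creates no crossing edge. Let each $\pi_C$ be a shortest path. For $C\in\mathcal P_l$ its length is at most $2^{2-l}$, since both ends lie in the parent. The resulting hierarchy satisfies
$$\sum_ep_e\,load_T(e)\le\sum_{l=1}^D2^{2-l}\cdot2\,cross(\mathcal P_l)\le16c_2\log n .$$

All loads lie in $[0,M]$ with $M=2D|E|$. Run multiplicative weights [15] with the edges as experts and the loads as gains, answering each distribution $p$ with the hierarchy above. After $O(M^2\log n)$ rounds the average regret is at most $1$. Every edge then has average load at most $16c_2\log n+1$. $\square$

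### Section 6

**Proof of Lemma 6.1.** Let $b=cut(\mathbf y)$. For $\mathbf z\in[0,1]^n$ put $\sigma=\mathbf 1^\top\mathbf z$. The matrices $\mathbf K$ and $\mathbf Y\mathbf K\mathbf Y$ differ only on cut edges, and $|K_{ij}|\le1$. Together with (2), this gives
$$\mathbf z^\top\mathbf Y\mathbf K\mathbf Y\mathbf z\ge\mathbf z^\top\mathbf K\mathbf z-4b\ge\sigma^2/k-4b .$$
By the minimax theorem,
$$\begin{aligned}\min_{\|\mathbf g\|^2\le k}\sum_i(1-y_i\langle\mathbf g,\mathbf u_i\rangle)_+&=\max_{\mathbf z\in[0,1]^n}\Big(\sigma-\sqrt{k\,\mathbf z^\top\mathbf Y\mathbf K\mathbf Y\mathbf z}\Big)\\&\le\max_{\sigma\ge0}\Big(\sigma-\sqrt{(\sigma^2-4kb)_+}\Big)=2\sqrt{kb}.\qquad\square\end{aligned}$$

**Proof of Theorem 6.4.** First take $G_s$ with $s=\lfloor n/(2m)\rfloor\ge n/(4m)$, and give the cliques independent uniform signs. The cut is zero. Each small clique misses $S$ with probability at least $1-sm/n\ge\frac12$. When it does, each of its nodes is misclassified with probability at least $\frac12$. The expected error is thus at least $(k-1)s/(4n)\ge k/(32m)$.

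Next take $G_{s_b}$. Label the last clique $+1$, and give the nodes of the small cliques independent uniform signs. The cut is at most $b$. A random unlabelled node is uniform on $V$. If it lies in a small clique, its label is independent of what the learner sees. By (10), the expected error is at least $\frac18\min\{1,\sqrt{kb}/n\}$.

Choose the graph with the larger of the two bounds. For any learner, some labelling in the support has at least the average error. $\square$
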